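\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\T}{\mathcal T}
\newcommand{\G}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\Av}{\operatorname{Av}}

\begin{document}

\title[Overlapping spacings]{Necessary and sufficient conditions for asymptotic normality of tests based on higher order overlapping spacings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} We study sum-functions of overlapping spacings of any order $m=o(n)$, generated by any square integrable function, which may depend on $n$. Two explicit conditions on one-dimensional integrals are shown to be necessary and sufficient for asymptotic normality, both under uniformity and under alternatives at distance $(nm)^{-1/4}$. No smoothness is assumed. Even when normality fails, such an alternative asymptotically only translates the null distribution.

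\medskip
{\footnotesize\noindent\textbf{Keywords: spacings, goodness of fit test, local alternatives, Lindeberg condition, Laguerre polynomials, Pitman efficiency.}}

\section{Introduction}

Let $X_1\le\dots\le X_{n-1}$ be an ordered sample from a density $f$ on $[0,1]$. Put $X_0=0$ and $X_{k+n}=1+X_k$. The overlapping $m$-spacings are $D_{k,m}=X_{k+m}-X_k$. Many tests of $H_0: f=1$ use a statistic
\[ V_{n,m}=\sum_{k=0}^{n-1}h(nD_{k,m}), \tag{1.1}\]
where $m$ and $h$ may depend on $n$. The functions $z^2$, $-\log z$, $z\log z$ and $|z-m|$ give the Greenwood, Moran, entropy and Rao statistics.

For fixed $m$, the null distribution was studied by Le Cam (1958), Holst (1979) and Beirlant et al.\ (1991), local alternatives by Kuo and Rao (1981), and fixed alternatives by Baryshnikov et al.\ (2009). Cressie (1976) allowed $m=o(n^{1/3})$ for the logarithm. Hall (1986) and Jammalamadaka et al.\ (1989) treated alternatives at distance $(nm)^{-1/4}$ when $m$ grows at least like a power of $n$ and both $h$ and the alternative are smooth.

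The closest work is that of Mirakhmedov (2024, 2025). The first paper proves normality under $H_0$ for $m=o(n)$ under a Lyapunov condition. Theorem 2.1 of the second extends this to local alternatives, provided that $h$ has a continuous derivative satisfying a further moment condition. These results rest on the central limit theorem of Janson (2021), whose Lindeberg condition cannot be weakened for general $m$-dependent arrays. All these conditions are sufficient ones.

Here we determine exactly when the conclusion of Theorem 2.1 of Mirakhmedov (2025) holds. The first condition is the ordinary Lindeberg condition, with no factor $m$. The second says that the tails of the gamma distribution of probability of order $m/(n\log(n/m))$ contribute a negligible part of the variance. The first implies the second when $m=O(\log n)$, but not when $m/\log n\to\infty$. Nothing more is needed under the alternatives, which may be discontinuous.

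Below, $Y_k$, $k\in\mathbb Z$, are independent standard exponential random variables (r.v.s), $Z_k=Y_k+\dots+Y_{k+m-1}$ and $Z=Z_0$. The density and the distribution function of $Z$ are $\gamma(z)=z^{m-1}e^{-z}/\Gamma(m)$ and $F$, and $p=\min(F,1-F)$. For a function $g$ we abbreviate $Eg(Z)$ to $Eg$, and $E[\xi;B]$ means $E\xi 1_B$. The r.v.\ $\cN$ is standard normal with distribution function $\Phi$. We put $N=n/m$. Limits are taken as $n\to\infty$, and $c,C$ are positive constants that do not depend on $n$, $m$ or $h$.

\section{Results}

We test $H_0$ against the densities
\[ H_1:\quad f(x)=1+(nm)^{-1/4}l_n(x),\qquad \int_0^1l_n(x)\,dx=0. \tag{2.1}\]
The measurable functions $l_n$, extended with period 1, are assumed to satisfy
\[ \sup_{n,x}|l_n(x)|<\infty,\qquad \omega_n:=\sup_{|y|\le m/n}\int_0^1|l_n(x+y)-l_n(x)|\,dx\to0. \tag{2.2}\]
This holds for every uniformly bounded sequence that converges in $L^1$. In particular it holds in the setting of Mirakhmedov (2025), where $l_n$ converges uniformly to a continuously differentiable function. We write $P_i$, $E_i$ for probability and expectation under $H_i$.

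Throughout, $m=o(n)$, and $h=h_n$ is a Borel function with $Eh^2<\infty$ that is not a.e.\ linear. Set
\[ \tau_m=m^{-1}\cov(h(Z),Z),\qquad \varphi(z)=h(z)-Eh-\tau_m(z-m),\qquad \sigma_m^{*2}=E\varphi^2,\]
\[ \sigma_m^2=\sum_{|k|<m}\cov(h(Z_0),h(Z_k))-m^2\tau_m^2,\qquad e_m(h)=\frac{E[\varphi(Z)(Z-m)^2]}{2\sigma_m\sqrt m}.\]
By (2.6) below, $\sigma_m>0$. Since $\sum_kD_{k,m}=m$,
\[ T_n:=\frac{V_{n,m}-nEh}{\sigma_m\sqrt n}=\frac1{\sigma_m\sqrt n}\sum_{k=0}^{n-1}\varphi(nD_{k,m}).\]
Finally, let
\[ \chi(z)=\frac1{\gamma(z)}\int_z^\infty\varphi(y)\gamma(y)\,dy,\qquad \T_A=\Big\{z>0:\ p(z)\le\frac A{N\log N}\Big\}.\]

\textbf{2.1. Asymptotic normality.}

\medskip
\textbf{Theorem 2.1.} \emph{For any sequence of alternatives (2.1), (2.2), the following are equivalent.}

(a) \emph{For every $\varepsilon>0$ and every $A\ge1$,}
\[ \sigma_m^{-2}E\big[\varphi^2(Z);\ |\varphi(Z)|>\varepsilon\sigma_m\sqrt n\big]\to0, \tag{L1}\]
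\[ \sigma_m^{-2}E\big[\varphi^2(Z)+(m-1)\chi^2(Z)/Z;\ Z\in\T_A\big]\to0. \tag{L2}\]

(b) $\sup_x|P_0\{T_n<x\}-\Phi(x)|\to0$.

(c) $\sup_x|P_1\{T_n-e_m(h)\|l_n\|_2^2<x\}-\Phi(x)|\to0$.

\medskip
The equivalence of (b) and (c) comes from the next theorem, which needs neither (L1) nor (L2). Put $T_n^\circ=(\sigma_m\sqrt n)^{-1}\sum_{k=0}^{n-1}\varphi(Z_k)$.

\medskip
\textbf{Theorem 2.2.} \emph{Under (2.1) and (2.2), which allow $l_n=0$, for every real $t$}
\[ E_1\exp\{it(T_n-e_m(h)\|l_n\|_2^2)\}-E\exp\{itT_n^\circ\}\to0.\]

As the sequence $h_n$ is arbitrary, this convergence is uniform in $h$.

\medskip
\textbf{Corollary 2.1.} 1. \emph{Let $m_*=1+m/\log N$. Statements (a)--(c) hold if, for every $\varepsilon>0$,}
\[ m_*\sigma_m^{-2}E\big[\varphi^2;\ |\varphi|>\varepsilon\sigma_m\sqrt n/m_*\big]\to0. \tag{2.3}\]

2. \emph{If $m=O(\log n)$, then (a)--(c) are equivalent to (L1) alone. If $m/\log n\to\infty$, there are functions $h_n$ for which (L1) holds and (a)--(c) fail.}

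\medskip
\textbf{Remark 2.1.} Janson's condition for the array $\varphi(Z_k)$ is (2.3) with $m$ in place of $m_*$. The Lyapunov condition of Mirakhmedov (2024, 2025), in the scale invariant form given in the first paper, is
\[ m^{r-1}n^{1-r/2}\sigma_m^{-r}E|g|^r\to0\quad\text{for some }r>2, \tag{2.4}\]
where $g=h(Z)-Eh-m\tau_m(Y_0-1)$. Since $\varphi(Z)=E[g\mid Z]$, (2.4) implies (2.3) by the Jensen and Markov inequalities. Hence condition (ii) of Theorem 2.1 of Mirakhmedov (2025) can be deleted, and condition (i) can be replaced by the necessary condition (a). The centering in (c) is the one used there, if $\mu_m(h)$ is read, as in the proof there, as the correlation of $\varphi(Z)$ with the second Laguerre polynomial.

\medskip
\textbf{2.2. Asymptotic power and Pitman efficiency.} Let $L_j$ be the orthonormal (Laguerre) polynomials for $\gamma$, with positive leading coefficients. For a function $g$ write $g_j=EgL_j$. Then $\varphi_0=\varphi_1=0$. Put $\mu_m(h)=\varphi_2/\sigma_m^*$.

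\medskip
\textbf{Theorem 2.3.} \emph{Under (L1) and (L2), the test that rejects when $T_n>u_\alpha=\Phi^{-1}(1-\alpha)$ has size $\alpha+o(1)$ and power}
\[ \Phi\big(e_m(h)\|l_n\|_2^2-u_\alpha\big)+o(1). \tag{2.5}\]
\emph{For all $m$ and $h$,}
\[ \sigma_m^2=\sum_{j\ge2}\Big(1+\frac{2(m-1)}{j+1}\Big)\varphi_j^2, \tag{2.6}\]
\[ e_m^2(h)=\frac{(m+1)\varphi_2^2}{2\sigma_m^2}\le\frac{3(m+1)}{2(2m+1)},\qquad \frac{m\sigma_m^{*2}}{\sigma_m^2}\ge\frac{3m}{2m+1}. \tag{2.7}\]
\emph{Each inequality is an equality if and only if $h$ is a.e.\ quadratic.}

\medskip
The first inequality is the optimality of the Greenwood test, known under regularity assumptions (Cressie 1979, Kuo and Rao 1981, Mirakhmedov 2025). The second sharpens Cressie's bound $\sigma_m^2\le m\sigma_m^{*2}$. Mirakhmedov (2025) identifies $\lim m\sigma_m^{*2}/\sigma_m^2$ as the Pitman efficiency of overlapping relative to disjoint spacings, and finds the value $3/2$ for power divergences when $m\to\infty$. By (2.7), no function $h$ gives less.

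\medskip
\textbf{2.3. Power divergence and Rao statistics.}

\medskip
\textbf{Corollary 2.2.} \emph{Statements (a)--(c) hold in each of the following cases.}

1. \emph{$\liminf\mu_m^2(h)>0$, and $E[\varphi^2;|\varphi|>\varepsilon\sigma_m^*\sqrt N]=o(\sigma_m^{*2})$ for every $\varepsilon>0$.}

2. \emph{$m\to\infty$ and $h(z)=\psi(z/m)$, where $\psi''(1)$ exists and is positive, and $|\psi(x)|\le C(x^a+x^{-a})$ for some $a$. Then $e_m(h)\to\sqrt3/2$.}

3. \emph{$m\to\infty$ and $h(z)=|z-m|$. Then $e_m(h)\to(3\pi-8)^{-1/2}$.}

\medskip
Case 2 contains all power divergence statistics. In cases 2 and 3 the only restriction on the rate of growth of $m$ is $m=o(n)$.

\section{Proofs of Theorems}

We use the following theorem (Janson 2021, Theorem 1.1; see also Orey 1958).

\medskip
\textbf{Assertion 3.1.} \emph{Let $\zeta_{nj}$ be a triangular array of centred square integrable r.v.s whose rows are $d$-dependent, with $d$ fixed. Let $s_n^2=\var\sum_j\zeta_{nj}>0$. If $\sum_jE[\zeta_{nj}^2;|\zeta_{nj}|>\varepsilon s_n]=o(s_n^2)$ for all $\varepsilon>0$, then $s_n^{-1}\sum_j\zeta_{nj}\to\cN$ in distribution.}

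\medskip
For $g,\tilde g\in L^2(\gamma)$ define
\[ \langle g,\tilde g\rangle=\sum_{|k|<m}\cov(g(Z_0),\tilde g(Z_k)),\quad \chi_g(z)=\frac1{\gamma(z)}\int_z^\infty(g-Eg)\gamma,\quad |g|_-^2=E\frac{\chi_g^2(Z)}Z.\]
Write $(a)_j=a(a+1)\cdots(a+j-1)$. In the next lemma, (3.1) is classical (Eagleson 1964) and (3.4) is the decomposition of Gordin (1969).

\medskip
\textbf{Lemma 3.1.} \emph{We have}
\[ E[L_j(Z_k)\mid Z_0]=\frac{(m-k)_j}{(m)_j}L_j(Z_0),\qquad 0\le k\le m, \tag{3.1}\]
\[ \langle g,\tilde g\rangle=\sum_{j\ge1}\Big(1+\frac{2(m-1)}{j+1}\Big)g_j\tilde g_j,\qquad E\frac{\chi_g\chi_{\tilde g}}Z=\sum_{j\ge1}\frac{g_j\tilde g_j}j, \tag{3.2}\]
\[ m|g|_-^2\le\langle g,g\rangle\le Eg^2+2m|g|_-^2,\qquad \var\sum_{k=0}^{r-1}g(Z_k)\le r\langle g,g\rangle. \tag{3.3}\]
\emph{If $Eg=0$, then}
\[ g(Z_k)=d_k+U_k-U_{k+1},\qquad Ed_k^2=\langle g,g\rangle,\qquad EU_k^2\le m\langle g,g\rangle, \tag{3.4}\]
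\emph{where $U_k$ is a fixed function of $Y_k,\dots,Y_{k+m-2}$, and the $d_k$ are stationary martingale differences for the filtration $\sigma(Y_i:i\le k+m-1)$.}

\medskip
\emph{Proof.} Suppose that $E[V^j\mid W]$ and $E[W^j\mid V]$ are polynomials of degree at most $j$, with $j$th coefficients $\alpha_j$ and $\beta_j$. Let $\pi_j,\tilde\pi_j$ be the orthonormal polynomials of $V,W$. Then $E[\pi_j(V)\mid W]$ has degree at most $j$ and is orthogonal to polynomials of lower degree, and likewise with $V,W$ interchanged. Comparing leading coefficients gives
\[ E[\pi_j(V)\mid W]=\rho_j\tilde\pi_j(W),\qquad \rho_j^2=\alpha_j\beta_j, \tag{3.5}\]
and $\rho_j=\alpha_j$ if $\pi_j=\tilde\pi_j$.

For $0<k<m$ the pair $(Z_0,Z_k)$ is exchangeable, and $Z_k=BZ_0+Z'$ with $B,Z_0,Z'$ independent and $B\sim\mathrm{Beta}(m-k,k)$. This gives (3.1). The first identity in (3.2) follows from $\sum_{i=1}^{m-1}(i)_j=(m-1)(m)_j/(j+1)$.

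Laguerre's equation $(z\gamma L_j')'=-j\gamma L_j$ gives $\chi_{L_j}=zL_j'/j$ and $EZL_i'L_j'=j\delta_{ij}$. This proves the second identity for polynomials. It extends to $L^2(\gamma)$, because $g\mapsto\chi_g(z)$ is continuous for each $z$. Now (3.3) follows from (3.2) and from $\cov(g(Z_0),g(Z_k))\ge0$.

For (3.4) take $U_k=E[\sum_{i=k}^{k+m-2}g(Z_i)\mid Y_k,\dots,Y_{k+m-2}]$. The martingale property is immediate, and (3.3) bounds $EU_k^2$. Lastly, $Ed_0^2=\lim_{r\to\infty}r^{-1}\var\sum_{k=0}^{r-1}g(Z_k)=\langle g,g\rangle$. \qed

\medskip
\textbf{Lemma 3.2.} \emph{For $z>0$ and $0<q\le1/2$,}
\[ z\gamma^2(z)\ge c\,p^2(z)\log(1/p(z)),\qquad E[(\gamma\chi/p)^2;p\le q]\le4E[\varphi^2;p\le q]. \tag{3.6}\]
\emph{Let $n$ be large and $1\le A\le\log N$. If $g=0$ on $\T_A$, and $u$ is absolutely continuous with $u'=0$ on $\T_A$, then}
\[ m|g|_-^2\le\frac{Cn}A(E|g|)^2,\qquad \sup|u-Eu|^2\le\frac{CN}A\,EZu'^2. \tag{3.7}\]
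\emph{For each fixed $A\ge1$,}
\[ P\{Z_k\in\T_A\text{ for some }0\le k<m\}=O(1/N). \tag{3.8}\]

\emph{Proof.} The first inequality in (3.6) is a one-dimensional case of the isoperimetric inequality of Bakry and Ledoux (1996), and has a short direct proof. Let $I(t)$ be the density of $\sqrt{2Z}$ at its $t$-quantile, so that $I(F(z))=\sqrt{2z}\,\gamma(z)$. This density is proportional to $x^{2m-1}e^{-x^2/2}$, whence $II''\le-1$. The function $I_0=\Phi'\circ\Phi^{-1}$ vanishes at $0$ and $1$ and satisfies $I_0I_0''=-1$. At a positive maximum of $I_0-I$ we would have $(I_0-I)''\ge1/I-1/I_0>0$. Hence $I\ge I_0$. It remains to recall that $I_0(t)=I_0(1-t)\ge ct\sqrt{\log(1/t)}$ for $t\le1/2$.

On either side of the median take $p$ as the variable. Then $\pm\gamma\chi/p$ is the average of $\varphi$ over $(0,p)$, so the second inequality in (3.6) is Hardy's inequality.

Put $k(y,z)=F(z)-1\{y\le z\}$. Then
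\[ \gamma(z)\chi_g(z)=E[g(Z)k(Z,z)],\qquad u(y)-Eu=\int u'(z)k(y,z)\,dz.\]
We have $|k(y,z)|\le1$, and $|k(y,z)|=p(z)$ unless $z$ lies between $y$ and the median. So for $y\notin\T_A$, (3.6) gives
\[ \int_0^\infty\frac{k^2(y,z)}{z\gamma(z)}\,dz\le C+C\int_{A/(N\log N)}^{1/2}\frac{dt}{t^2\log(1/t)}\le\frac{CN}A.\]
The Minkowski and Cauchy--Schwarz inequalities now give (3.7).

For (3.8) let $q=A/(N\log N)$ and $t=\log(1/q)\sim\log N$. We need the bound $O(qt)$. Let $c_0<1$ be a small constant. If $t>c_0m$, the union bound suffices. Otherwise put $r=\lfloor m/t\rfloor$, so that $1\le r\le m/2$. The indices split into $O(t)$ runs of length at most $r+1$, and we show that each run contributes $O(q)$.

For $0\le k\le r$ write $Z_k=R+W_k$, where
\[ R=r+\sum_{i=r}^{m-1}Y_i,\qquad W_k=\sum_{i=k}^{r-1}(Y_i-1)+\sum_{i=m}^{m+k-1}(Y_i-1).\]
Here $R$ is independent of $(W_k)$. Let $P\{Z\ge z\}=q$. Since $P\{W_0\ge0\}\ge c$, there is $y\le z$ with $P\{R\ge y\}=q/c$. Bernstein's inequality gives $|y-m|\le C\sqrt{mt}$.

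The logarithmic derivative of the density of $R$ is $(m-1-x)/(x-r)$. For small $c_0$ it is $O(\sqrt{t/m})$ on $|x-y|\le\sqrt{m/t}$. Therefore the hazard rate $\theta$ of $R$ at $y$ is at most $C\sqrt{t/m}$. By log-concavity, $P\{R\ge y-v\}\le(q/c)e^{\theta v}$ for all $v$. Thus
\[ P\{\max_{0\le k\le r}Z_k\ge z\}\le(q/c)\,E\exp\{\theta\max_k|W_k|\}\le Cq.\]
The last step is Doob's inequality, since $r\theta^2\le C$ and, for small $c_0$, $\theta\le1/4$. The lower tail is treated in the same way, using $P\{W_0\le0\}\ge c$ and the log-concavity of the distribution function of $R$. \qed

\medskip
The sequence $Z_k$ is not a Markov chain. The next lemma bounds the error made by treating it as one.

\medskip
\textbf{Lemma 3.3.} \emph{Let $m\ge4$ and $0\le k\le r\le m/2$. Let $\xi_k=\xi(Z_k,Z_{k+1})$ be square integrable, and put $\bar\xi_k=\xi_k-E[\xi_k\mid Z_k]$ and $v(Z_k)=E[\xi_k^2\mid Z_k]$. Define}
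\[ \G_k=\sigma(Y_0,\dots,Y_{k-1};\ Y_k+\dots+Y_{m-1};\ Y_m,\dots,Y_{m+k-1}).\]
\emph{There are r.v.s $\Theta_k\ge0$, with $\Theta_k$ independent of $Z_k$ and $\Theta_k^2$ uniformly integrable over $k$ and $m$, such that}
\[ |E[\bar\xi_k\mid\G_k]|\le\Theta_k\sqrt{v(Z_k)/m}. \tag{3.9}\]
\emph{Consequently}
\[ \Big\|\sum_{k=0}^r\bar\xi_k\Big\|_2\le C\sqrt m\,\|\xi_0\|_2. \tag{3.10}\]

\emph{Proof.} Take $\Theta_0=0$. For $k\ge1$ put $V=Y_k/Z_k$ and $W=(Y_m+\dots+Y_{m+k-1})/Z_k$. The vector $(V,W,1-V-W)$ is Dirichlet$(1,k,m-k-1)$ and independent of $Z_k$. So (3.5) holds with
\[ \rho_j^2=\frac{j!}{(m-k)_j}\cdot\frac{(k)_j}{(m-1)_j}\le\frac{j!}{(m-1)_j}.\]
We have $Z_{k+1}=Z_k(1-V)+Y_{k+m}$, and $Y_{k+m}$ is independent of $(\G_k,V)$. The law of $V$ given $\G_k$ is that of $(1-W)\mathrm{Beta}(1,m-k-1)$, which is its law given $W$.

Expand $E[\bar\xi_k\mid Z_k,V]=\sum_{j\ge1}b_j(Z_k)\pi_j(V)$, where $\sum b_j^2\le v$. Then
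\[ E[\bar\xi_k\mid\G_k]=\sum_{j\ge1}b_j(Z_k)\rho_j\tilde\pi_j(W),\]
and (3.9) holds with $\Theta_k^2=m\sum_{j\ge1}\rho_j^2\tilde\pi_j^2(W)$. The term $j=1$ of this sum is bounded in $L^2$, because $W$ has a log-concave density. The other terms have total expectation at most
\[ m\sum_{j\ge2}\frac{j!}{(m-1)_j}=\frac{2m}{(m-1)(m-3)},\]
which tends to 0 as $m\to\infty$. This proves uniform integrability.

The $\G_k$ increase and $\xi_k$ is $\G_{k+1}$-measurable. So $\bar\xi_k$ is the martingale difference $\xi_k-E[\xi_k\mid\G_k]$ plus a term of norm at most $Cm^{-1/2}\|\xi_0\|_2$. This gives (3.10). \qed

\medskip
The last lemma is a simple form of the expansion of Heinrich (1982).

\medskip
\textbf{Lemma 3.4.} \emph{Let $\zeta_1,\dots,\zeta_K$ be real, centred and 1-dependent, with $E\zeta_j^2\le C/K$. Put $\epsilon_j=e^{i\zeta_j}-1$, and $\epsilon_j=0$ for $j\le0$. Then}
\[ Ee^{i\sum\zeta_j}=e^{\Psi(\zeta)}+O(K^{-1/2}),\qquad \Psi(\zeta)=\sum_j(E\epsilon_j+E\epsilon_{j-1}\epsilon_j).\]

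\emph{Proof.} Let $\Pi_j=\prod_{k\le j}(1+\epsilon_k)$ and $\phi_j=E\Pi_j$. By 1-dependence,
\[ \phi_j-\phi_{j-1}=\phi_{j-2}E\epsilon_j+\phi_{j-3}E\epsilon_{j-1}\epsilon_j+E\Pi_{j-3}\epsilon_{j-2}\epsilon_{j-1}\epsilon_j.\]
The first two terms are $O(1/K)$. The last is at most $\|\epsilon_{j-2}\epsilon_j\|_2\|\epsilon_{j-1}\|_2=O(K^{-3/2})$ in modulus. Hence $\phi_j=\phi_{j-1}\exp(E\epsilon_j+E\epsilon_{j-1}\epsilon_j)+O(K^{-3/2})$, and iteration completes the proof. \qed

\medskip
In the expansion (3.2) of $\langle h,h\rangle$ the term $j=1$ equals $m^2\tau_m^2$. Thus $\sigma_m^2=\langle\varphi,\varphi\rangle$, which is (2.6). In the proofs of Theorems 2.1 and 2.2 we normalize $\sigma_m=1$. Then $E\varphi^2\le1$ and $m|\varphi|_-^2\le1$.

\medskip
\textbf{Proof of Theorem 2.1.} By Theorem 2.2, which is proved independently below, each of (b) and (c) is equivalent to $T_n^\circ\to\cN$ in distribution. We show that this is equivalent to (a).

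\emph{Necessity.} Assume that $T_n^\circ\to\cN$. Suppose that $g=g_n$ satisfies $\langle g,g\rangle=O(1)$ and $P\{g(Z_k)\ne0\text{ for some }0\le k<m\}=O(1/N)$. We claim that
\[ \langle\varphi,g\rangle\to0. \tag{3.11}\]
Fix a large integer $d$. Let $n'=\lfloor n/d\rfloor$ and $S(g)=n'^{-1/2}\sum_{k=0}^{n'-1}g(Z_k)$. By (3.3), runs of $O(m)$ terms are negligible. So $T_n^\circ$ is, up to $o_P(1)$, the sum of $d$ independent copies of $d^{-1/2}S(\varphi)$. The characteristic function $\phi$ of any limit law of the tight sequence $S(\varphi)$ therefore satisfies $\phi(t/\sqrt d)^d=e^{-t^2/2}$, and so $S(\varphi)\to\cN$. By (3.4), $ES^2(\varphi)\to1$. Hence $S^2(\varphi)$ is uniformly integrable.

The sum $S(g)$ vanishes off an event $\mathcal E$ with $P(\mathcal E)\le C'/d\le1/2$, where $C'$ does not depend on $d$. Since $(ES(g))^2\le P(\mathcal E)ES^2(g)$, we get $ES^2(g)\le2\var S(g)\le2\langle g,g\rangle$. By (3.4) and polarization,
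\[ |\langle\varphi,g\rangle|=|ES(\varphi)S(g)|+o(1)\le\big(2\langle g,g\rangle E[S^2(\varphi);\mathcal E]\big)^{1/2}+o(1).\]
For every $M$ we have $\limsup E[S^2(\varphi);\mathcal E]\le C'M/d+E[\cN^2;\cN^2>M]$. Letting $d\to\infty$ and then $M\to\infty$ proves (3.11).

To prove (L2), fix $A,M\ge1$. Let $\vartheta(z)$ equal 1 on $\T_A$, vanish off $\T_{Ae^M}$, and be linear in $\log p(z)$ in between. Then $|\vartheta'|\le\gamma/(Mp)$, so $\|\vartheta'\chi\|_2\le2/M$ by (3.6). Take
\[ g=-(\vartheta\chi\gamma)'/\gamma=\vartheta\varphi-\vartheta'\chi.\]
Then $Eg=0$, $\chi_g=\vartheta\chi$, $\|g\|_2\le3$ and $m|g|_-^2\le1$. By (3.3) and (3.8), (3.11) applies. By (3.2),
\[ \langle\varphi,g\rangle=E\big[\vartheta\{\varphi^2+2(m-1)\chi^2/Z\}\big]-E\vartheta'\chi\varphi-2(m-1)\sum_{j\ge2}\frac{\varphi_jg_j}{j(j+1)}. \tag{3.12}\]
We check that the last term tends to zero. The indices $j>j_0$ contribute at most $2m|\varphi|_-|g|_-/j_0\le2/j_0$. For fixed $j$ we have $m\varphi_j^2\le j$. Also $g_j=E\vartheta\chi L_j'$ by (3.2), so $mg_j^2\le E[ZL_j'^2;\vartheta>0]$.

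Now $ZL_j'^2$ is a nonnegative polynomial of degree $2j-1$ in $(Z-m)/\sqrt m$, with mean $j$. The $L^1$ and $L^2$ norms of polynomials of this degree are equivalent uniformly in $m$, because $(Z-m)/\sqrt m$ converges to $\cN$ with all moments as $m\to\infty$. Since $P\{\vartheta(Z)>0\}\to0$, it follows that $mg_j^2\to0$.

Thus the first term on the right of (3.12) has upper limit at most $2/M$. As $M$ is arbitrary, (L2) holds.

To prove (L1), take $g=\varphi\,1\{|\varphi|>\varepsilon\sqrt n,\ z\notin\T_A\}$. Then $P\{g(Z)\neq0\}\le1/(\varepsilon^2n)$ and $E|g|\le1/(\varepsilon\sqrt n)$. By (3.7), $m|g|_-^2\le C/(A\varepsilon^2)$. So (3.11) applies, and (3.2) gives
\[ E\varphi g\le\langle\varphi,g\rangle+2m|\varphi|_-|g|_-\le o(1)+C/(\varepsilon\sqrt A).\]
Using (L2) on $\T_A$ and letting $A\to\infty$, we obtain (L1).

\emph{Sufficiency.} Assume (a). By passing to subsequences we may suppose that $m$ is constant or that $m\to\infty$. In the first case (L1) and Assertion 3.1 suffice. Let $m\to\infty$.

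\emph{Step 1: a Poisson equation.} As for reversible Markov chains (Kipnis and Varadhan 1986), we solve a Poisson equation for the one-step kernel. Put
\[ u=(m-1)\sum_{j\ge2}\frac{\varphi_j}jL_j,\qquad \zeta(z,y)=\varphi(y)+u(y)-u(z),\qquad \zeta_k=\zeta(Z_k,Z_{k+1}).\]
By the proof of Lemma 3.1, $u'=(m-1)\chi/z$ and $Eu^2\le EZu'^2\le m$. By (3.1) with $k=1$, $E[\zeta_k\mid Z_k]=0$.

Let $B_j=\sum_{k=jm}^{jm+m-1}\zeta_k$. These r.v.s are centred, stationary and 1-dependent. Telescoping and (3.3) give
\[ \Big\|\sqrt n\,T_n^\circ-\sum_{0\le j<\lfloor N\rfloor}B_j\Big\|_2=O(\sqrt m),\]
and $\var T_n^\circ\to1$ by (3.4). It is enough to find a decomposition
\[ B_0=B'+B'',\qquad EB'^4=o(nm),\qquad EB''^2=o(m). \tag{3.13}\]
Indeed, then $E[B_0^2;|B_0|>\varepsilon\sqrt n]\le16EB'^4/(\varepsilon^2n)+4EB''^2=o(m)$, and Assertion 3.1 applies. Splitting $B_0$ in two and using stationarity, we need only prove (3.13) for $\sum_{k=0}^r\zeta_k$ with $r\le m/2$.

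\emph{Step 2: truncation.} Choose $\varepsilon_n\to0$ and $A=A_n\to\infty$, with $A^2\le\log N$, so slowly that (L1) holds with $\varepsilon_n$ and (L2) holds with $A^2$. Let
\[ \tilde\varphi=\varphi\,1\{|\varphi|\le\varepsilon_n\sqrt n,\ z\notin\T_{A^2}\},\qquad \tilde u'=u'\,1\{z\notin\T_{A^2}\},\]
and $\tilde\zeta(z,y)=\tilde\varphi(y)+\tilde u(y)-\tilde u(z)$. By (3.7), $\sup|\tilde\zeta|=o(\sqrt n)$.

Let $g$ be $u$ or $u-\tilde u$. Then $jg_j=EZg'L_j'$, by the series for $u$ and by integration by parts for $\tilde u$. Bessel's inequality and (3.1) give
\[ E(g(Z_1)-g(Z_0))^2=2\sum_j\frac{jg_j^2}{m-1+j}\le\frac2{m-1}EZg'^2.\]
Hence $\|\zeta_0\|_2\le C$ and, by (L1) and (L2), $\|\zeta_0-\tilde\zeta(Z_0,Z_1)\|_2\to0$.

The density of $Z_1$ at $y$, given $Z_0=z$, is
\[ (m-1)z^{1-m}\int_0^{\min(z,y)}x^{m-2}e^{x-y}\,dx.\]
It decreases in $z$ for $z>y$. For $z<y$ it equals $e^{-y}Ee^{zB}$ with $B\sim\mathrm{Beta}(m-1,1)$, so it increases in $z$.

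As $z$ ranges over one of the two intervals that form $\T_{A^2}$, the function $\tilde\zeta(z,\cdot)$ does not change, and it vanishes on that interval. Therefore $\tilde v(z)=E[\tilde\zeta^2(Z_0,Z_1)\mid Z_0=z]$ is nonincreasing as $z$ moves outwards in either interval. This gives $E[\tilde v;\T_A]\le A^{-1}E\tilde v\to0$.

Put $\xi(z,y)=\tilde\zeta(z,y)1\{z\notin\T_A\}$. In the notation of Lemma 3.3 we have shown that
\[ \|\zeta_0-\xi_0\|_2\to0,\qquad \sup|\xi|=o(\sqrt n),\qquad Ev\le C,\qquad v=0\text{ on }\T_A.\]
In particular $Ev^2\le E\xi_0^4=o(n)$, and $\langle v,v\rangle=o(n)$ by (3.3) and (3.7). Using (3.3), and then (3.10) for $\xi^2$, we obtain
\[ \Big\|\sum_{k=0}^rv(Z_k)\Big\|_2=o(\sqrt{nm}),\qquad \Big\|\sum_{k=0}^r\xi_k^2\Big\|_2=o(\sqrt{nm}). \tag{3.14}\]

\emph{Step 3: the decomposition.} Write
\[ \sum_{k=0}^r\zeta_k=\sum_{k=0}^r(\zeta_k-\bar\xi_k)+\sum_{k=0}^r(\xi_k-E[\xi_k\mid\G_k])+\sum_{k=0}^rE[\bar\xi_k\mid\G_k].\]
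The first sum has second moment $o(m)$, by (3.10) for $\zeta-\xi$. The second is a martingale. By the martingale Rosenthal inequality and the dual Doob inequality (Burkholder 1973), its fourth moment is at most
\[ CE\Big(\sum_kE[\xi_k^2\mid\G_k]\Big)^2+C\sum_kE\xi_k^4\le CE\Big(\sum_k\xi_k^2\Big)^2=o(nm).\]
In the third sum, by (3.9), the terms with $\Theta_k\le M$ contribute at most $M(\sum_kv(Z_k))^{1/2}$ in modulus. By (3.14) this has fourth moment $M^4o(nm)$. By independence, the remaining terms have total $L^2$ norm at most $C\sqrt m\,\sup_k\|\Theta_k1\{\Theta_k>M\}\|_2$. Letting $M\to\infty$ slowly gives (3.13). \qed

\medskip
\textbf{Proof of Theorem 2.2.} We replace the sample by a Poisson process and return to a fixed sample size by the partial inversion method of Le Cam (1958) and Holst (1979). As in the computation of the mean in Mirakhmedov (2025), we expand a density rather than $h$.

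Put $\delta=(nm)^{-1/4}$, $\ell(x)=l_n(x/n)$ and $\lambda=1+\delta\ell$. Let $\eta$ be a Poisson process on $(0,\infty)$, with intensity 1 under $P$ and intensity $\lambda$ under $Q$. Let $D(x)$ be the distance from $x$ to the $m$th point of $\eta$ to its right. Put
\[ K=\lfloor N^{3/4}\rfloor,\qquad b=n/K,\qquad I_j=((j-1)b,jb],\qquad \nu_j=\eta(I_j),\]
\[ w_j=n^{-1/2}\sum_{x\in\eta\cap I_j}\varphi(D(x)).\]
Then $b\sim mN^{1/4}$, $\delta^2b\sim N^{-1/4}$ and $\delta\sqrt m=N^{-1/4}$. All estimates below are uniform in $j$.

\emph{Step 1: the mean.} We show that
\[ \sum_{j=1}^KE_Qw_j=e_m(h)\|l_n\|_2^2+o(1). \tag{3.15}\]
Let $\Av$ denote the average over $x\in[0,n]$. Write $\ell_0=\ell(x)$, $\ell_1=\ell(x+z)$ and $a=z^{-1}\int_x^{x+z}\ell$. Put
\[ \kappa=\gamma(z(1+\delta a))/\gamma(z)=(1+\delta a)^{m-1}e^{-\delta az}.\]
Under $Q$, the density of $D(x)$ is $\lambda(x+z)\kappa\gamma(z)$. By the Mecke formula, the left side of (3.15) is $\sqrt n\,E\varphi r$, where $r(z)=\Av[(1+\delta\ell_0)(1+\delta\ell_1)\kappa]$.

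The function $\delta(\ell_1-\ell_0)\kappa\gamma(z)$ is the $x$-derivative of the periodic function $F(\int_x^{x+z}\lambda)$, so its average is zero. Thus $r=r_1+r_2$, with
\[ r_1=\Av[(1+2\delta\ell_0)\kappa],\qquad r_2=\delta^2\Av[\ell_0\ell_1\kappa].\]
Let $\Xi(z)=\exp(|z-m|/(8\sqrt m))$ and $\Xi_1(z)=(1+(m-1)/z)\Xi(z)$. Then $E\Xi^2\le C$ and $EZ\Xi_1^2\le Cm$. Uniformly in $x$ and $z$, the second formula holding a.e.,
\[ \kappa=1+\delta a(m-1-z)+O(\delta^2m\Xi),\qquad \partial_z\log\kappa=\delta\Big(\frac{m-1}z\,\frac{\ell_1-a}{1+\delta a}-\ell_1\Big).\]
Put $\theta=(m-1)(\ell_1-a)/z-\ell_1$. Since $\Av\ell_1=\Av a=0$, we have $\Av\theta=0$. Hence
\[ r_1'=\delta^2\Av\Big[(2\ell_0+a(m-1-z))\theta-\frac{m-1}za(\ell_1-a)\Big]+O(\delta^3m\Xi_1).\]
Both $\Av|\ell_1-\ell_0|$ and $\Av|a-\ell_0|$ are at most $(1+z/m)\omega_n$. Replacing $\ell_1$ and $a$ by $\ell_0$ therefore gives, uniformly in $z$,
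\[ r_1'=\delta^2\|l_n\|_2^2(z-m-1)+o(\delta^2\sqrt m)\,\Xi_1,\qquad r_2=\delta^2\|l_n\|_2^2+o(\delta^2)\,\Xi.\]
As $E\varphi=0$ and $\delta^2\sqrt m=n^{-1/2}$, we get $E\varphi r_2=o(n^{-1/2})$.

Integration by parts gives $E\varphi r_1=E\chi r_1'$ and $E[\chi(Z)(Z-m-1)]=\frac12E[\varphi(Z)(Z-m)^2]$. The boundary terms vanish because $|\chi\gamma|\le\sqrt p$ and $|r_1|\le C\Xi$. Finally, $E|\chi|\Xi_1\le|\varphi|_-(EZ\Xi_1^2)^{1/2}\le C$. This proves (3.15).

\emph{Step 2: comparison of $P$ and $Q$.} Under $P$, represent the points of $\eta$ as $Y_{-1}+\dots+Y_{k-1}$, $k\ge0$. Their values of $D$ are the $Z_k$. If $\nu'=\eta((0,x])$, the events $\{\nu'>k\}$ and $\{\nu'=k\}$ depend only on $Y_{-1},\dots,Y_{k-1}$. So, in (3.4) for $\varphi$, the stopped sums of the $d_k$ obey Wald's identity and $U_{\nu'}$ is distributed as $U_0$. With stationarity this gives, for $J\le K$,
\[ \|w_j\|_2\le3K^{-1/2},\qquad \Big\|\sum_{j=1}^Jw_j-T_n^\circ\Big\|_2\le(1-J/K)^{1/2}+o(1). \tag{3.16}\]
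Also $Ew_j=0$.

Let $\Lambda_j=\exp\{\int_{I_j}\log\lambda\,d\eta-\int_{I_j}(\lambda-1)\}$ be the likelihood ratio on $I_j$. Set
\[ G_j=\{\nu_j\ge m,\ |\Lambda_j-1|\le N^{-1/16}\},\qquad \tilde w_j=w_j1_{G_j\cap G_{j+1}}.\]
Then $\tilde w_j$ depends only on the points in $I_j\cup I_{j+1}$. Under either measure, $\log\Lambda_j$ is a compensated Poisson integral plus $O(\delta^2b)$. Its $L^s$ norm is thus $O(\delta\sqrt b)=O(N^{-1/8})$ for every $s$. The event $\nu_j<m$ has probability at most $e^{-cb}$. So $P(G_j^c)+Q(G_j^c)=O(N^{-s})$ for every $s$.

Both $w_j$ and $\tilde w_j$ are determined by $\eta$ between $(j-1)b$ and the $m$th point after $(j+1)b$. The likelihood ratio on this random interval is bounded in $L^4(P)$. Indeed, if $\Lambda(y)$ is the ratio on the interval of length $y$ starting at $(j-1)b$, then $\Lambda^8(y)e^{-C\delta^2y}$ is a $P$-supermartingale. Optional stopping and the Cauchy--Schwarz inequality bound the fourth moment by $(Ee^{C\delta^2(2b+Z)})^{1/2}=O(1)$. H\"older's inequality now gives
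\[ E|w_j-\tilde w_j|+E_Q|w_j-\tilde w_j|=O(N^{-s})\quad\text{for every }s. \tag{3.17}\]
Suppose that a r.v.\ $\xi$ depends on at most three blocks and vanishes unless all their events $G_j$ occur. By the definition of $G_j$,
\[ |E_Q\xi-E\xi|\le o(1)E|\xi|. \tag{3.18}\]
In particular $E_Q\tilde w_j^2=O(1/K)$ and $E_Q\tilde w_j=o(K^{-1/2})$.

\emph{Step 3: the joint characteristic function.} Fix real $t,s$ and $0<\varepsilon<1/2$. Let
\[ J=\lfloor(1-\varepsilon)K\rfloor,\qquad \nu=\eta((0,n]),\qquad S=\sum_{j=1}^J(\tilde w_j-E_Q\tilde w_j).\]
For $1\le j\le K$ put $x_j=t(\tilde w_j-E_Q\tilde w_j)1\{j\le J\}$ and $y_j=s(\nu_j-E_Q\nu_j)/\sqrt n$. Let $\alpha_j=e^{ix_j}-1$ and $\beta_j=e^{iy_j}-1$.

Under $Q$, $\|x_j\|_2$ and $\|y_j\|_4$ are $O(K^{-1/2})$. We have
\[ |\alpha_j\beta_k|^2\le2|x_j|y_k^2,\qquad |\alpha_j\beta_k+x_jy_k|\le|x_j|y_k^2+C|x_j|^{3/2}|y_k|.\]
Hence $\|\alpha_j\beta_k\|_2=O(K^{-3/4})$ and $E_Q\alpha_j\beta_k=-E_Qx_jy_k+O(K^{-5/4})$. Substitute $\epsilon_j=\alpha_j+\beta_j+\alpha_j\beta_j$ in Lemma 3.4. Since $x_j$ and $y_{j-1}$ are independent, and $\Psi_Q(y)\to-s^2/2$,
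\[ \Psi_Q(x+y)=\Psi_Q(x)-\frac{s^2}2-\sum_{j=1}^JE_Qx_j(y_j+y_{j+1})+o(1). \tag{3.19}\]

We show that the sum in (3.19) is $o(1)$. By (3.18), H\"older's inequality and $\delta b/\sqrt n=o(K^{-1/2})$, each term equals $tsn^{-1/2}Ew_j(\nu_j+\nu_{j+1}-2b)+o(1/K)$. By the Mecke formula, with $Z$ realized as the $m$th point of $\eta$,
\[ n^{-1/2}Ew_j(\nu_j+\nu_{j+1}-2b)=\frac1n\int_b^{2b}E\big[\varphi(Z)\{\eta((0,v])-v\}\big]\,dv.\]
On $\{Z\le v\}$ the factor in braces has conditional mean $m-Z$ given $Z$. On $\{Z>v\}$ its modulus is at most $Z$. Since $E\varphi(Z)(m-Z)=0$, the integrand is $O(\|Z1\{Z>b\}\|_2)=O(be^{-cb})=o(1)$. So each term is $o(1/K)$.

Next, as the $x_j$ are centred,
\[ \Psi_Q(x)=\sum_jE_Q(e^{ix_j}-1-ix_j)+\sum_jE_Q\alpha_{j-1}\alpha_j.\]
Replacing $x_j$ by $t\tilde w_j1\{j\le J\}$ changes each term by $o(1/K)$. After this replacement, (3.18) lets us replace $E_Q$ by $E$ at the same cost. We then centre under $P$, again at a cost of $o(1/K)$ per term. Lemma 3.4 under both measures, together with (3.17), yields
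\[ E_Qe^{itS+is(\nu-n)/\sqrt n}=e^{-s^2/2}E\exp\Big\{it\sum_{j=1}^Jw_j\Big\}+o(1). \tag{3.20}\]

The blocks $I_{J+2},\dots,I_K$ do not enter $S$. Hence the left side of (3.20) is at most $e^{-c\varepsilon s^2}$ in modulus for $|s|\le\pi\sqrt n$. Multiply it by $e^{is/\sqrt n}$ and integrate over this range. Since $\sqrt{2\pi n}\,Q\{\nu=n-1\}\to1$, Fourier inversion, dominated convergence and (3.16) give
\[ \limsup\big|E_Q[e^{itS}\mid\nu=n-1]-Ee^{itT_n^\circ}\big|\le|t|\sqrt\varepsilon. \tag{3.21}\]

\emph{Step 4: the remaining terms.} Under $Q^*=Q(\,\cdot\mid\nu=n-1)$, the points in $(0,n]$ are distributed as $nX_1,\dots,nX_{n-1}$ under $H_1$. Their restriction to a set of length at most $2n/3$ has density at most $C$ with respect to its $Q$-law. This is because the count in the rest of $(0,n]$ has point probabilities $O(n^{-1/2})$.

Therefore $Q^*(G_1\cap\dots\cap G_K)\to1$. On this event, by (3.15), (3.17) and $E_Q\tilde w_K\to0$,
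\[ T_n-e_m(h)\|l_n\|_2^2=S+S'+W+o(1).\]
Here $S'=\sum_{J<j<K}(\tilde w_j-E_Q\tilde w_j)$, and $W$ is the contribution of the spacings that start at 0 or at a point of $I_K$. By the density bound and 1-dependence, $\limsup E_{Q^*}S'^2\le C\varepsilon$.

The r.v.\ $W1_{G_1\cap G_K}$ depends only on the points in $I_1\cup I_K$, where the density of $Q^*$ with respect to $P$ is bounded on $G_1\cap G_K$. So it suffices to show that it tends to zero in $P$-probability. Place $I_K$ immediately to the left of 0. Together with the point 0, the two blocks become part of a two-sided sequence of points with gaps $Y_k$. On $G_1\cap G_K$,
\[ \sqrt n\,W=\sum_{k=-\nu_K}^0\varphi(Z_k)=\sum_{k=-\nu_K}^0d_k+U_{-\nu_K}-U_1.\]
The sum of the $d_k$ is $O_P(\sqrt b)$, by Doob's inequality and $P\{\nu_K>2b\}\to0$. On $\{\nu_K\ge m\}$, the r.v.\ $U_{-\nu_K}$ is a function of the gaps between the first $m$ points of a Poisson process started at the left end of $I_K$. Hence $E[U_{-\nu_K}^2;G_K]\le EU_1^2\le m$.

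Thus $W\to0$ in $Q^*$-probability. Combining this with (3.21) and letting $\varepsilon\to0$ proves the theorem. \qed

\medskip
\textbf{Proof of Theorem 2.3.} Theorem 2.1 gives the size and (2.5), and (2.6) was proved above. The leading coefficient of $L_2$ is $(2m(m+1))^{-1/2}$, so $E[\varphi(Z)(Z-m)^2]=\sqrt{2m(m+1)}\,\varphi_2$. The weights in (2.6) are positive and nonincreasing, and the first is $(2m+1)/3$. Hence
\[ \frac{2m+1}3\varphi_2^2\le\sigma_m^2\le\frac{2m+1}3\sigma_m^{*2},\]
which is (2.7). Equality on the left means that $\varphi_j=0$ for all $j\ge3$. For $m\ge2$ the weights decrease strictly, so the same is true on the right. (For $m=1$ overlapping and disjoint spacings coincide and the second inequality of (2.7) is an identity; its equality statement refers to $m\ge2$.) \qed

\medskip
\textbf{Proof of Corollary 2.1.} Take $\sigma_m=1$. Clearly (2.3) implies (L1). By (3.6), the left side of (L2) is at most $Cm_*E[\varphi^2;\T_A]$. By (2.3),
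\[ m_*E[\varphi^2;\T_A]\le o(1)+\frac{\varepsilon^2n}{m_*}\cdot\frac{2A}{N\log N}\le o(1)+2A\varepsilon^2.\]
This proves part 1. If $m=O(\log n)$, then $m_*$ is bounded and (L1) implies (2.3).

Now let $m/\log n\to\infty$, and drop the normalization. Take $h=\pm1$ on $\T_1$ and $h=0$ elsewhere. For fixed $n$, let the sign oscillate faster and faster, so that $h\to0$ weakly in $L^2(\gamma)$. Then each coefficient $EhL_j$ tends to 0. Hence $\|\varphi-h\|_2\to0$ and, by (2.6), $\sigma_m^2\to Eh^2=2/(N\log N)$.

We can therefore choose $h_n$ with $\sigma_m^2\sim2/(N\log N)$ and $\|\varphi-h_n\|_2=o(\sigma_m)$. Then (L2) fails for $A=1$. But (L1) holds, because $|h_n|\le1$ and $n\sigma_m^2\sim2m/\log N\to\infty$. \qed

\medskip
\textbf{Proof of Corollary 2.2.} In case 1, (2.6) gives $\sigma_m^2\ge cm\sigma_m^{*2}$. As $m_*\le2m$ for large $n$, (2.3) follows.

In case 2,
\[ |\psi(x)-\psi(1)-\psi'(1)(x-1)|\le C(x-1)^2(x^a+x^{-a}).\]
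Taylor's formula and uniform integrability give $m\varphi-\psi''(1)L_2/\sqrt2\to0$ in $L^4(\gamma)$. Thus $\mu_m(h)\to1$ and $E\varphi^4=O(\sigma_m^{*4})$, so case 1 applies. The limit of $e_m(h)$ follows from (2.6) and (2.7).

In case 3, $\varphi/\sqrt m$ is bounded in $L^4(\gamma)$ and $\tau_m\to0$. Also
\[ \sigma_m^{*2}/m\to1-2/\pi,\qquad m^{-3/2}E[\varphi(Z)(Z-m)^2]\to\sqrt{2/\pi},\]
so case 1 applies again. The moduli of two standard normal r.v.s with correlation $\rho$ have covariance $\frac2\pi(\sqrt{1-\rho^2}+\rho\arcsin\rho-1)$. By the bivariate central limit theorem and bounded convergence,
\[ \frac{\sigma_m^2}{m^2}\to\frac4\pi\int_0^1\big(\sqrt{1-\rho^2}+\rho\arcsin\rho-1\big)\,d\rho=\frac32-\frac4\pi.\]
This gives $e_m(h)\to(3\pi-8)^{-1/2}$. \qed

\section*{References}
{\footnotesize\parindent=0pt
Bakry, D., Ledoux, M. (1996). L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.} 123.

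Baryshnikov, Yu., Penrose, M.D., Yukich, J.E. (2009). Gaussian limits for generalized spacings. \emph{Ann. Appl. Probab.} 19.

Beirlant, J., Janssen, P., Veraverbeke, N. (1991). On the asymptotic normality of functions of uniform spacings. \emph{Canad. J. Statist.} 19.

Burkholder, D.L. (1973). Distribution function inequalities for martingales. \emph{Ann. Probab.} 1.

Cressie, N. (1976). On the logarithms of high-order spacings. \emph{Biometrika} 63.

Cressie, N. (1979). An optimal statistic based on higher order gaps. \emph{Biometrika} 66.

Eagleson, G.K. (1964). Polynomial expansions of bivariate distributions. \emph{Ann. Math. Statist.} 35.

Gordin, M.I. (1969). The central limit theorem for stationary processes. \emph{Dokl. Akad. Nauk SSSR} 188.

Hall, P. (1986). On powerful distributional tests based on sample spacings. \emph{J. Multivariate Anal.} 19.

Heinrich, L. (1982). A method for the derivation of limit theorems for sums of $m$-dependent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 60.

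Holst, L. (1979). Asymptotic normality of sum-functions of spacings. \emph{Ann. Probab.} 7.

Jammalamadaka, S.R., Zhou, X., Tiwari, R.C. (1989). Asymptotic efficiencies of spacings tests for goodness of fit. \emph{Metrika} 36.

Janson, S. (2021). A central limit theorem for $m$-dependent variables. arXiv:2108.12263.

Kipnis, C., Varadhan, S.R.S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.} 104.

Kuo, M., Rao, J.S. (1981). Limit theory and efficiencies for tests based on higher order spacings. In \emph{Statistics: Applications and New Directions}, Indian Statistical Institute.

Le Cam, L. (1958). Un th\'eor\`eme sur la division d'un intervalle par des points pris au hasard. \emph{Publ. Inst. Statist. Univ. Paris} 7.

Mirakhmedov, S.M. (2024). The central limit theorem for sum-functions of $m$-tuples of spacings. arXiv:2404.09581.

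Mirakhmedov, S.M. (2025). Asymptotic properties of goodness of fit tests based on higher order overlapping spacings. \emph{Statist. Probab. Lett.} 225, 110461; arXiv:2508.18965.

Orey, S. (1958). A central limit theorem for $m$-dependent random variables. \emph{Duke Math. J.} 25.
\par}

\end{document}
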